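# On the Exact Radius and the Optimality of Wasserstein Distributionally Robust Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known guarantees for Wasserstein distributionally robust optimization (DRO) say that a large enough radius turns the optimal value into an upper bound on the out-of-sample risk. They leave open how large the radius has to be, and whether another model could give the same protection less conservatively. We answer both questions for affine decision rules with Euclidean cost, in the high-dimensional regime where robustification has a first-order effect. Given $N$ observations of norm at most $R$, type-2 Wasserstein DRO with radius $(1+o(1))R/\sqrt N$ certifies its own solution, simultaneously for all law-invariant convex measures of risk. No Gaussianity or independence of features is assumed. The constant one cannot be lowered for any nonconstant criterion, and no constant suffices for a bound that is uniform over decisions. Moreover, every asymptotically valid model built from the in-sample outcomes and the norm of the decision has an objective at least as large as this DRO objective. The results follow from a duality: training with order $p$ and radius $\varepsilon$ places the out-of-sample distribution, up to a vanishing error, in the ball of conjugate order $q$ and radius $R^2/(N\varepsilon)$.

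**Key-words:** distributionally robust optimization, Wasserstein metrics, risk measures, high-dimensional statistics, statistical optimality

## 1 Introduction

Many classification, regression and portfolio problems can be written as

$$\inf_{\beta\in\mathcal D}\rho^{F^*}(Y\cdot\beta^\top X),\tag{1}$$

where $(Y,X)\in\{-1,1\}\times\mathbb R^n$ has an unknown distribution $F^*$ and $\rho$ is a measure of risk. Wu, Li and Mao (2022) study the data-driven counterpart

$$\widehat J_N=\inf_{\beta\in\mathcal D}\ \sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\varepsilon)}\rho^F(Y\cdot\beta^\top X),\tag{2}$$

where $\overline{\mathcal B}_p(\widehat F_N,\varepsilon)$ is a type-$p$ Wasserstein ball around the empirical distribution. They show that an affine rule maps this ball exactly onto a one-dimensional Wasserstein ball. This gives access to criteria that are not expectations, and it identifies cases in which (2) is a norm-regularized problem.

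Let $\widehat\beta_N$ solve (2), and let $J_{oos}$ be its risk under $F^*$. The guarantee that a user needs is

$$J_{oos}\le\widehat J_N\quad\text{with high probability.}\tag{3}$$

The first version of Wu et al. (2022) states (3) by inserting $\widehat\beta_N$ into a bound for a fixed decision. That step needs a further argument, because $\widehat\beta_N$ depends on the sample. Their revised version proves bounds that hold for all $\beta$ at once. The radius is of order $(n/N)^{1/(2p)}$, up to logarithmic and moment factors, and improves to the square-root rate under an extra condition on $\rho$.

Two questions remain. The first is the smallest radius for which (3) holds. When the dimension is comparable to the sample size or larger, the robustness premium is as large as the risk itself, so a constant factor in the radius changes the reported value at first order. The second question is why one should use a Wasserstein ball at all. A sufficient radius does not exclude that regularization, or another ambiguity set, certifies its solution at a lower price.

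This paper answers both questions in that regime. Suppose that $\|X\|\le R$, and that $\mathcal D$ and $\rho$ are convex.

1. **Duality (Theorem 1).** The out-of-sample distribution of the outcome of $\widehat\beta_N$ lies, up to a vanishing error, in the projection of the ball with order $q=p/(p-1)$ and radius $R^2/(N\varepsilon)$. The only self-dual choice is $p=2$, $\varepsilon=R/\sqrt N$.
2. **Exact radius (Theorem 3 and Corollary 1).** For $p\le2$, the radius $(1+\delta)R/\sqrt N$ gives (3) with no residual term, for all criteria at once and with exponentially high probability. For $p=2$ the constant is sharp for every nonconstant criterion. For $p>2$ no constant works for all criteria.
3. **Optimality (Theorem 4).** Among models that score a decision by its in-sample outcome distribution and its norm, there is a pointwise smallest one that certifies its solution. It is (2) with $p=2$ and $\varepsilon=R/\sqrt N$.

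Uniform convergence cannot give these results, since at any fixed multiple of $R/\sqrt N$ the uniform bound fails even for the squared loss (Example 2). Our proof uses the optimality conditions of (2). Its main step shows that, once the observations outside a block are fixed, the solutions for all convex criteria lie in a small number of balls, whose radii are determined by the dual variables inside the block.

### Related work

*From the perspective of generalization bounds.* Esfahani and Kuhn (2018) obtain (3) by covering $F^*$ with the ball, which requires a radius of order $N^{-1/n}$. Square-root rates for expected losses are proved under various conditions by Shafieezadeh-Abadeh et al. (2019), Gao (2023) and Le and Malick (2024). For arbitrary criteria and bounded data, Boedihardjo (2025, Corollary 1.3) yields a dimension-free radius of order $RN^{-1/(2p)}$. All of these bounds are uniform over decisions.

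*From the perspective of high-dimensional statistics.* The closest result is that of Zhou et al. (2022). For Gaussian features, they bound the test value of the Moreau envelope of a loss by its training value plus a norm term. In dual form this is a type-2 transport bound with our constant, so the constant was anticipated there for Gaussian data and expected losses. Montanari and Zhou (2022) prove a related bound for projections of Gaussian samples, and Aolaritei et al. (2022) compute the estimation error of Wasserstein DRO for Gaussian designs. These analyses rely on Gaussianity, and Example 2 shows that the uniform bound does not extend to general distributions.

Controlling leave-one-out predictions by dual variables goes back to Jaakkola and Haussler (1999) and Zhang (2003); see also El Karoui et al. (2013). Those arguments treat a fixed additive loss. Here the criterion need not be additive and may be chosen after seeing the data.

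*From the perspective of optimality.* Van Parys et al. (2021) prove that Kullback–Leibler DRO is the least conservative model with an exponential guarantee, when the problem is fixed and $N\to\infty$. Sutter et al. (2024) extend this principle. We adopt their way of posing the question, but let the dimension grow. To our knowledge, no exact result of this kind was available for Wasserstein balls.

Section 2 sets up the model, Section 3 gives the generalization bounds, and Section 4 establishes optimality. Section 5 concludes, and the appendices contain the remaining proofs.

## 2 Wasserstein Distributionally Robust Optimization Model

### 2.1 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal D\subseteq\mathbb R^n$ is nonempty, closed and convex, and $1/p+1/q=1$. The spaces $L^p$ are taken over an atomless probability space, and $W_p$ is the type-$p$ Wasserstein distance. The ball in (2) charges $\|x-x'\|$ for moving a feature vector and forbids changes of label.

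Put $\xi=Y\cdot X$, and let $\xi_1,\dots,\xi_N$ be the observed independent copies. The true and empirical distributions of $\beta^\top\xi$ are denoted by $F^*_\beta$ and $\widehat F_{N,\beta}$. For $z\in\mathbb R^N$ we write

$$G_z=\frac1N\sum_i\delta_{z_i},\qquad |z|_p=\Big(\frac1N\sum_i|z_i|^p\Big)^{1/p},\qquad |z|_\infty=\max_i|z_i|.$$

Let $\mathcal R_p$ be the class of law-invariant convex functionals $\rho:L^p\to\mathbb R$ that are bounded on bounded sets. We write $\rho(G)$ for the value at a random variable with distribution $G$. Every $\rho\in\mathcal R_p$ is Lipschitz on bounded sets. For $p<\infty$ it is also nondecreasing in the convex order $\le_{cx}$, as is every continuous law-invariant convex functional on $L^p$ (Dana (2005), Bellini et al. (2021)).

Define
$$\Psi_{\rho,p}(G,r)=\sup\{\rho(G'):W_p(G',G)\le r\}.$$
The projection theorem of Wu et al. (2022, Theorem 2) gives, for $p\in[1,\infty]$,

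$$\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\varepsilon)}\rho^F(Y\cdot\beta^\top X)=\Psi_{\rho,p}\big(\widehat F_{N,\beta},\varepsilon\|\beta\|\big).\tag{4}$$

This function is convex in $\beta$. We let $\widehat\beta_N$ be its minimizer of least norm over $\mathcal D$, and $J_{oos}=\rho(F^*_{\widehat\beta_N})$. Statements about $\widehat\beta_N$ refer to those $(p,\rho,\varepsilon)$ for which the minimum is attained.

### 2.2 Criteria and data

Every criterion in Table 1 of Wu et al. (2022) belongs to some $\mathcal R_p$. Hinge losses, regression losses, partial moments and higher moment risk measures qualify when their order is at most $p$. Criteria based on CVaR qualify for every $p$, and the exponential loss qualifies for $p=\infty$. Variance belongs to $\mathcal R_2$.

Our assumption on the data has a small parameter $c>0$.

**Assumption 1.** *$\mathbb E\|X\|^2<\infty$, and there are $R>0$ and a linear subspace $H\subseteq\mathbb R^n$ such that*
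$$\dim H\le cN,\qquad \mathbb E\big[(\operatorname{dist}(X,H)^2-R^2)_+\big]\le cR^2.$$

If $\|X\|\le R$, the assumption holds for every $c$ with $H=\{0\}$. It also holds with $R^2=\mathbb E\|X\|^2$ whenever $\|X\|^2$ is concentrated. The subspace $H$ can absorb the response and the intercept in regression, or the common factors in a portfolio problem. These then contribute nothing to the radius.

## 3 Generalization Bounds for the Optimal Solution

We measure the size of the outcome of a decision by

$$s_j(\beta)=\max\Big\{\big(\mathbb E^{F^*}|\beta^\top\xi|^j\big)^{1/j},\ \Big(\frac1N\sum_i(\beta^\top\xi_i)^2\Big)^{1/2}\Big\},\qquad j\in\{2,4\}.$$

### 3.1 Locating the out-of-sample distribution

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, with the following property. Let $N\ge1/c$, let Assumption 1 hold, and fix $\mathcal D$ and $s>0$. With probability at least $1-e^{-cN}$, the following holds for all $p\in[1,\infty]$, $\rho\in\mathcal R_p$ and $\varepsilon>0$. Put*
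$$\varepsilon^\dagger=\frac{R^2}{N\varepsilon}.$$
*If $s_2(\widehat\beta_N)\le s$ and $\varepsilon^\dagger\|\widehat\beta_N\|\le s$, then there is a distribution $G$ with finite support such that*
$$W_q\big(G,\widehat F_{N,\widehat\beta_N}\big)\le\varepsilon^\dagger\|\widehat\beta_N\|\qquad\text{and}\qquad W_1\big(G,F^*_{\widehat\beta_N}\big)\le\delta s.$$

The proof has two steps. The first extracts from (2) a condition that no longer mentions $\rho$.

**Definition 1.** A pair $(\beta,g)\in\mathcal D\times\mathbb R^N$, with outcomes $z_i=\beta^\top\xi_i$, is *stationary* if

$$(g_i-g_j)(z_i-z_j)\ge0\ \ \forall i,j,\qquad \Big\langle R^2\beta+\sum_ig_i\xi_i,\ b-\beta\Big\rangle\ge0\ \ \forall b\in\mathcal D.\tag{5}$$

**Lemma 1.** *There is $g$ such that $(\widehat\beta_N,g)$ is stationary and $|g|_q\le\varepsilon^\dagger\|\widehat\beta_N\|$.*

The second step shows that $|g_i|$ bounds the amount by which observation $i$ has been overfitted, uniformly over all stationary pairs.

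**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, with the following property. Let $N\ge1/c$, let Assumption 1 hold, and fix $\mathcal D$ and $s>0$. With probability at least $1-e^{-cN}$, for every stationary pair with $s_2(\beta)\le s$ and $|g|_1\le s$ there is $v\in\mathbb R^N$ such that*
$$|v_i|\le|g_i|\ \ \forall i,\qquad W_1(G_{z+v},F^*_\beta)\le\delta s.$$

*Proof of Theorem 1.* Take $g$ from Lemma 1, so that $|g|_1\le|g|_q\le s$. Take $v$ from Theorem 2 and put $G=G_{z+v}$. Then $W_q(G,G_z)\le|v|_q\le|g|_q$. □

### 3.2 Confidence bounds at the exact radius

The error in Theorem 1 is measured in $W_1$. For convex criteria it can be exchanged for a small increase of a type-2 radius.

**Lemma 2.** *Let $\delta\in(0,1]$. Suppose that $\int x^4\,dF\le s^4$, that $G$ has a finite second moment, and that $W_1(F,G)\le\delta s$. Then there is $G'$ with $F\le_{cx}G'$ and $W_2(G,G')\le3\delta^{1/3}s$.*

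**Theorem 3.** *For every $\delta\in(0,1)$ and $\kappa\ge1$ there is $c>0$, depending only on $\delta$ and $\kappa$, with the following property. Let $N\ge1/c$, let Assumption 1 hold, and fix $\mathcal D$ and $0<L_1\le L_2$. With probability at least $1-\log_2(4L_2/L_1)\,e^{-cN}$,*
$$J_{oos}\le\widehat J_N$$
*holds for all $p\in[1,2]$, $\rho\in\mathcal R_p$ and $\varepsilon\ge(1+\delta)R/\sqrt N$ whose solution satisfies*
$$L_1\le\|\widehat\beta_N\|\le L_2,\qquad s_4(\widehat\beta_N)\le\kappa\,\frac{R\|\widehat\beta_N\|}{\sqrt N}.\tag{6}$$

*Proof.* Apply Theorem 1 with accuracy $(\delta/(6\kappa))^3$ at the scales $s=2^j\kappa RL_1/\sqrt N$, for $0\le j\le\lceil\log_2(L_2/L_1)\rceil$. Put $r=R\|\widehat\beta_N\|/\sqrt N$. One of these scales lies in $[\kappa r,2\kappa r]$, and $\varepsilon^\dagger\|\widehat\beta_N\|\le r$.

Since $q\ge2$, Theorem 1 and Lemma 2 give $G'$ with
$$F^*_{\widehat\beta_N}\le_{cx}G',\qquad W_p(G',\widehat F_{N,\widehat\beta_N})\le W_2(G',\widehat F_{N,\widehat\beta_N})\le(1+\delta)r\le\varepsilon\|\widehat\beta_N\|.$$
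By (4), $J_{oos}\le\rho(G')\le\widehat J_N$. □

The first condition in (6) enters only through a logarithm. The second defines the high-dimensional regime: the projected radius is not negligible compared with the outcome. It holds automatically in standard models.

**Example 1.** Let $X$ have independent, centered, uniformly sub-Gaussian coordinates with unit variance. Let $Y$ be arbitrary, and let $n/N$ be bounded below. For large $N$, Assumption 1 holds with $R=\sqrt n$. The $L^4$ norm of $\beta^\top X$ is $O(\|\beta\|)$, and the data matrix has operator norm $O(\sqrt n+\sqrt N)$ with probability at least $1-2e^{-N}$ (Vershynin (2018, Theorem 4.4.5)). On this event the second condition in (6) holds for all $\beta$ with a fixed $\kappa$. Theorem 3 therefore applies with radius $(1+\delta)\sqrt{n/N}$.

The next example shows that Theorem 3 is a property of the DRO solution specifically. It uses the coupon-collector mechanism known from margin lower bounds (Grønlund et al. (2020)).

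**Example 2.** Fix any $C>0$ and $\lambda>C^2$. Let $n=\lfloor N/\lambda\rfloor$ and $Y=1$, and let $X$ be uniform on $\{\sqrt Ne_1,\dots,\sqrt Ne_n\}$, so that $R/\sqrt N=1$. Take $\rho(Z)=\mathbb E[Z^2]$ and $\mathcal D=\{\beta\ge0:\sum_j\beta_j=\sqrt N\}$.

The number $n_0$ of unobserved coordinates satisfies $n_0/n\to e^{-\lambda}$ in probability. Let $\beta\in\mathcal D$ put equal weight on these coordinates and none elsewhere. Then
$$\|\beta\|^2=\frac N{n_0},\qquad \mathbb E(\beta^\top X)^4=\frac{N^2}{nn_0}\|\beta\|^4,$$
so $\beta$ satisfies (6) with fixed constants, with probability tending to one. All its in-sample outcomes vanish. Its type-2 worst-case risk at radius $CR/\sqrt N$ is therefore $C^2\|\beta\|^2$, while its true risk is $(N/n)\|\beta\|^2\ge\lambda\|\beta\|^2$.

## 4 An Optimality Perspective

We now compare (2) with other data-driven models. Let $\mathcal M_2$ be the set of distributions on $\mathbb R$ with finite second moment, with the metric $W_2$. An *instance* consists of a dimension $n$, a number $R>0$, a distribution with $\|X\|\le R$, and a nonempty compact convex set $\mathcal D$. Write $r(\beta)=R\|\beta\|/\sqrt N$.

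**Definition 2.** A *norm-based model* is a continuous function $\Psi:\mathcal M_2\times[0,\infty)\to\mathbb R$. It reports the value
$$\widehat J^\Psi_N=\min_{\beta\in\mathcal D}\Psi\big(\widehat F_{N,\beta},r(\beta)\big)$$
and a minimizer $\widehat\beta^\Psi$ of least norm. The model is *valid for $\rho$* if, for all $\delta,\Lambda>0$,
$$\lim_{N\to\infty}\ \sup_{\text{instances}}\ \mathbb P\Big(\rho(F^*_{\widehat\beta^\Psi})>\widehat J^\Psi_N+\delta,\ \ s_4(\widehat\beta^\Psi)\le\Lambda,\ \ r(\widehat\beta^\Psi)\le\Lambda\Big)=0.$$

Validity means that the reported value is asymptotically an upper bound on the risk of the reported decision, as long as the problem stays on a bounded scale. No convexity or robust form is required of $\Psi$. The class includes sample average approximation, variance penalties, surrogate losses with arbitrary norm penalties and, by (4), Wasserstein DRO.

**Theorem 4.** *Let $\rho\in\mathcal R_2$.*

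*(i) For every $C\ge1$, the model $(G,r)\mapsto\Psi_{\rho,2}(G,Cr)$ is valid for $\rho$. This is type-2 Wasserstein DRO with radius $CR/\sqrt N$.*

*(ii) Every norm-based model $\Psi$ that is valid for $\rho$ satisfies*
$$\Psi(G,r)\ge\Psi_{\rho,2}(G,r)\qquad\text{for all }G\in\mathcal M_2,\ r\ge0.$$
*If this inequality fails at a single point, there is a sequence of instances on which $\Psi$ understates the risk of its decision by a fixed amount, with probability tending to one. On these instances, with probability tending to one, all feasible decisions satisfy (6) with fixed constants.*

Thus type-2 Wasserstein DRO with radius $R/\sqrt N$ is the smallest valid norm-based model. Transport does not appear in the requirement of validity. The ball, its order and its radius are all consequences of that requirement.

**Corollary 1.**

*(i) If $\rho\in\mathcal R_2$ is not constant, type-2 DRO with radius $CR/\sqrt N$ is valid if and only if $C\ge1$.*

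*(ii) For $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, and $p\in[1,\infty]$, type-$p$ DRO with radius $CR/\sqrt N$ is valid if and only if $C\ge(1-\alpha)^{1/p-1/2}$. In particular, for $p>2$ no constant $C$ works for all criteria.*

*(iii) Let $\rho\in\mathcal R_2$. A regularized model $\Psi(G,r)=\rho(G)+h(r)$ can be valid only if $\rho$ is globally Lipschitz on $L^2$ and $h(r)\ge\mathrm{Lip}(\rho)\,r$.*

Part (iii) is a statistical counterpart of the impossibility theorems of Wu et al. (2022). For the squared loss, the squared hinge loss or the variance, no additive norm penalty gives a valid model. Their identity
$$\Psi_{\rho,2}(G,r)=\big(\sqrt{\rho(G)}+r\big)^2$$
holds for these three criteria. By Theorem 4, square-root regularization with coefficient $R/\sqrt N$ is therefore the smallest valid model for each of them.

## 5 Conclusion

For affine rules in high dimensions, type-2 Wasserstein DRO with radius $R/\sqrt N$ is the least conservative norm-based model that certifies its solution. The same radius serves all law-invariant convex criteria.

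The results have three limitations. The transport cost is Euclidean. The residual-free guarantee needs (6), so it does not sharpen known bounds when $n$ is fixed and $N\to\infty$. Finally, our constant $c$ is doubly exponentially small in a power of $1/\delta$. The theorems thus determine the exact first-order radius, but give no practical estimate of the correction to it.

## References

Aolaritei, L., Shafiee, S. and Dörfler, F. (2022). Wasserstein distributionally robust estimation in high dimensions: Performance analysis and optimal hyperparameter tuning. *arXiv:2206.13269*.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, **41**(6), 1704–1721.

Bellini, F., Koch-Medina, P., Munari, C. and Svindland, G. (2021). Law-invariant functionals on general spaces of random variables. *SIAM Journal on Financial Mathematics*, **12**(1), 318–341.

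Boedihardjo, M. T. (2025). Sharp bounds for max-sliced Wasserstein distances. *Foundations of Computational Mathematics*. arXiv:2403.00666.

Dana, R.-A. (2005). A representation result for concave Schur concave functions. *Mathematical Finance*, **15**(4), 613–634.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, **110**(36), 14557–14562.

Esfahani, P. M. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, **171**, 115–166.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, **71**(6), 2291–2306.

Grønlund, A., Kamma, L. and Larsen, K. G. (2020). Near-tight margin-based generalization bounds for support vector machines. *ICML*.

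Jaakkola, T. and Haussler, D. (1999). Probabilistic kernel regression models. *AISTATS*.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, **22**, 77–108.

Le, T. and Malick, J. (2024). Universal generalization guarantees for Wasserstein distributionally robust models. *arXiv:2402.11981*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18**(3), 1269–1283.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. *arXiv:2206.06526*.

Shafieezadeh-Abadeh, S., Kuhn, D. and Esfahani, P. M. (2019). Regularization via mass transportation. *Journal of Machine Learning Research*, **20**, 1–68.

Sutter, T., Van Parys, B. P. G. and Kuhn, D. (2024). A Pareto dominance principle for data-driven optimization. *Operations Research*. arXiv:2010.06606.

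Van Parys, B. P. G., Esfahani, P. M. and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science*, **67**(6), 3387–3402.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Q., Li, J. Y.-M. and Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. *arXiv:2212.05716*. Numbering refers to the version of December 12, 2022.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, **15**(6), 1397–1437.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. J. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*. arXiv:2210.12082.

Zhou, L., Sutherland, D. J. and Srebro, N. (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

## A Proofs of Section 3

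In both appendices, $U$ is uniform on $(0,1)$. We use the fact that the comonotone coupling is optimal for $W_p$ on the line.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $z\in\mathbb R^N$ and $r\in\mathbb R$, let
$$\Phi(z,r)=\sup_{\|V\|_{L^p}\le1}\rho\big(z_{\lceil NU\rceil}+rV\big).$$
This function is finite and convex, and it equals $\Psi_{\rho,p}(G_z,r)$ for $r\ge0$. Hence, for $r\ge0$, it is symmetric in the coordinates of $z$ and nondecreasing in $r$. The triangle inequality gives
$$\Phi(z+v,r-|v|_p)\le\Phi(z,r)\qquad\text{whenever }|v|_p\le r.\tag{7}$$

If $\widehat\beta_N=0$, take $g=0$. Otherwise, for $t>0$ let $\beta_t$ minimize the sum of (4) and $t\|\beta\|^2/2$ over $\mathcal D$. Then $\|\beta_t\|\le\|\widehat\beta_N\|$, and every cluster point as $t\downarrow0$ minimizes (4). So $\beta_t\to\widehat\beta_N$, and $\beta_t\ne0$ for small $t$.

Let $z$ be the outcome vector of $\beta_t$. By the chain rule there is $(h,\lambda)\in\partial\Phi(z,\varepsilon\|\beta_t\|)$ such that
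$$\Big\langle\sum_ih_i\xi_i+\mu\beta_t,\ b-\beta_t\Big\rangle\ge0\ \ \forall b\in\mathcal D,\qquad\text{where }\mu=\frac{\lambda\varepsilon}{\|\beta_t\|}+t.$$
Swapping $z_i$ and $z_j$ leaves $\Phi$ unchanged, so the subgradient inequality gives $(h_i-h_j)(z_i-z_j)\ge0$. Applied to (7), it gives $\langle h,v\rangle\le\lambda|v|_p$ for all small $v$, that is, $N|h|_q\le\lambda$.

In particular $\mu>0$. With $g^t=R^2h/\mu$, the pair $(\beta_t,g^t)$ is stationary and $|g^t|_q\le\varepsilon^\dagger\|\beta_t\|$. The conditions (5) are closed, so any cluster point of $g^t$ proves the lemma. □

*Proof of Lemma 2.* Assume $s=1$. Put $Z^*=F^{-1}(U)$, $Z=G^{-1}(U)$ and $a=\delta^{-1/3}$, and let $\pi$ be the projection onto $[-a,a]$. Define
$$W=Z-\pi(Z),\qquad Z'=Z^*+W-\mathbb EW.$$
The quantile function of $Z'$ is $F^{-1}$ plus a nondecreasing function with integral zero. Hence $Z^*\le_{cx}Z'$.

We have $Z'-Z=Z^*-\pi(Z)-\mathbb EW$. Since $|x-\pi(x)|\le x^2/(4a)$ and $\mathbb E|Z-Z^*|\le\delta$,
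$$\|Z^*-\pi(Z^*)\|_{L^2}\le\frac1{4a},\qquad\|\pi(Z^*)-\pi(Z)\|_{L^2}\le\sqrt{2a\delta},\qquad|\mathbb EW|\le\delta+\frac1{4a}.$$
These terms sum to at most $3\delta^{1/3}$. □

### A.2 Two auxiliary lemmas

The first lemma finds a large subset of a block on which Bessel's inequality nearly holds. The use of a barrier follows Batson et al. (2012).

**Lemma 3.** *Let $\theta\in(0,1/5]$, and let $y_1,\dots,y_m$ be independent copies of a random vector $y$ with*
$$\mathbb E[yy^\top]\preceq\tau\,\mathrm{Id},\qquad m\tau\le\theta^6,\qquad\mathbb P(\|y\|^2>1+\theta)\le\theta^2.$$
*With probability at least $1-e^{-\theta^2m/2}$, there is a set $J_0$ of at least $(1-5\theta)m$ indices with $\sum_{i\in J_0}y_iy_i^\top\preceq(1+5\theta)\mathrm{Id}$.*

*Proof.* Put $u=1+3\theta$ and $\phi_0=0$. For $1\le j\le m$, define
$$\phi_j=\max\Big\{\sum_{i\le j}\omega_i+\theta^3\log\det(\mathrm{Id}-A/u):\ \omega\in[0,1]^j,\ A=\sum_{i\le j}\omega_iy_iy_i^\top\prec u\,\mathrm{Id}\Big\}.$$
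The maximum is attained, and the optimal $A$ is unique by strict concavity. Let $B=A(u\,\mathrm{Id}-A)^{-1}\succeq0$. Replacing an optimal $\omega$ by $t\omega$ with $t\le1$ cannot increase the objective. Differentiating at $t=1$ gives $\theta^3\operatorname{tr}B\le\sum_i\omega_i\le m$.

Given $y_1,\dots,y_j$, the mean of $y_{j+1}^\top By_{j+1}$ is therefore at most $\tau m/\theta^3\le\theta^3$. So, with conditional probability at least $1-2\theta^2$, both $\|y_{j+1}\|^2\le1+\theta$ and $y_{j+1}^\top By_{j+1}\le\theta$. In that case
$$y_{j+1}^\top(u\,\mathrm{Id}-A)^{-1}y_{j+1}=\frac{\|y_{j+1}\|^2+y_{j+1}^\top By_{j+1}}u\le1-\frac\theta u.$$
The choice $\omega_{j+1}=1$ is then feasible, and the matrix determinant lemma gives
$$\phi_{j+1}\ge\phi_j+1-\theta^3\log(u/\theta)\ge\phi_j+1-\theta^2.$$
In every case $\phi_{j+1}\ge\phi_j$.

The number of unsuccessful steps is stochastically dominated by a $\mathrm{Bin}(m,2\theta^2)$ variable. By Chernoff's bound it is at most $4\theta^2m$ with the stated probability. The optimal weights for $j=m$ then satisfy $\sum_i\omega_i\ge\phi_m\ge(1-5\theta^2)m$. Take $J_0=\{i:\omega_i\ge1-\theta\}$. This set omits at most $5\theta m$ indices, and $u/(1-\theta)\le1+5\theta$. □

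The second lemma is deterministic, and it is the source of uniformity over criteria. Let $R=1$ and $\Sigma=\mathbb E[\xi\xi^\top]$. For $\tau>0$, set
$$Q=(\Sigma/\tau-\mathrm{Id})_+,\qquad M=\mathrm{Id}+Q,\qquad k=\operatorname{rank}Q,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $Q\preceq\Sigma/\tau\preceq M$. Write $\|x\|_M^2=x^\top Mx$. Call a stationary pair *normalized* if $s_2(\beta)\le1$ and $|g|_1\le1$.

**Lemma 4.** *Let $\gamma>0$. For each $J\subseteq\{1,\dots,N\}$ there is a finite set $\mathcal C_J\subset\mathbb R^n$, depending on the sample only through $(\xi_i)_{i\notin J}$, with*
$$\log|\mathcal C_J|\le\Big(\frac{8N^{3/2}}\gamma+1\Big)\log(N+1)+k\log\Big(1+\frac6{\sqrt{\gamma\tau}}\Big),$$
*such that every normalized stationary pair $(\beta,g)$ admits $b\in\mathcal C_J$ with*
$$\|b-\beta\|_M^2\le\Big\|\sum_{i\in J}g_i\xi_i\Big\|_{M^{-1}}^2+\gamma.$$

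*Proof.* In this proof the vectors $g$ and $z=(\beta^\top\xi_i)$ are indexed by $i\notin J$. Let $\mathcal T$ be the set of triples $(\beta,g,w)$, with $\beta\in\mathcal D$ and $w\in\mathbb R^n$, that satisfy the following conditions:

- $\beta^\top\Sigma\beta\le1$, $\max_i|z_i|\le\sqrt N$ and $\sum_i|g_i|\le N$;
- $(g_i-g_j)(z_i-z_j)\ge0$ for all $i,j\notin J$;
- $\langle\beta+w+\sum_{i\notin J}g_i\xi_i,\ b-\beta\rangle\ge0$ for all $b\in\mathcal D$.

The set $\mathcal T$ does not depend on $(\xi_i)_{i\in J}$. Every normalized stationary pair gives an element of $\mathcal T$, with $w=\sum_{i\in J}g_i\xi_i$.

*Classes.* Split $[-\sqrt N,\sqrt N]$ into at most $8N^{3/2}/\gamma+1$ intervals of length at most $\gamma/(4N)$. The vector $Q^{1/2}\beta$ lies in a $k$-dimensional ball of radius $\tau^{-1/2}$. By the volume bound, this ball can be split into at most $(1+6/\sqrt{\gamma\tau})^k$ cells of diameter at most $\sqrt{\gamma/2}$.

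Put two triples in the same class if their vectors $z$ have the same number of entries in each interval and their vectors $Q^{1/2}\beta$ lie in the same cell. The number of classes obeys the stated bound. It remains to find one point $b$ for each class.

*Two triples in one class.* Let $(\beta,g,w)$ and $(\beta',g',w')$ be in the same class, and put $\Delta=\beta-\beta'$. Test each variational inequality at the other decision and add the results:
$$\|\Delta\|^2\le\langle w'-w,\Delta\rangle+\langle g,z'-z\rangle+\langle g',z-z'\rangle.$$
Let $\uparrow$ denote increasing rearrangement. Equal interval counts imply that $z^\uparrow$ and $z'^\uparrow$ differ by at most $\gamma/(4N)$ in each coordinate. Since $g$ and $z$ are similarly ordered, the rearrangement inequality gives
$$\langle g,z'-z\rangle\le\langle g^\uparrow,z'^\uparrow-z^\uparrow\rangle\le\gamma/4.$$
The same bound holds for $\langle g',z-z'\rangle$. Adding $\Delta^\top Q\Delta\le\gamma/2$, we get $\|\Delta\|_M^2\le\|w-w'\|_{M^{-1}}\|\Delta\|_M+\gamma$. Hence
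$$\|\beta-\beta'\|_M^2\le\|w-w'\|^2_{M^{-1}}+2\gamma.\tag{8}$$

*A center for the class.* We use the argument behind the extension theorem of Kirszbraun (1934). Take finitely many triples $(\beta_l,g_l,w_l)$ from the class, and let $b$ minimize
$$f(b)=\max_l\big\{\|b-\beta_l\|_M^2-\|w_l\|^2_{M^{-1}}\big\}.$$
By optimality, $b=\sum_l\pi_l\beta_l$ for a probability vector $\pi$ supported on the maximizing indices. By (8),
$$f(b)=\frac12\sum_{l,l'}\pi_l\pi_{l'}\|\beta_l-\beta_{l'}\|_M^2-\sum_l\pi_l\|w_l\|_{M^{-1}}^2\le\gamma-\Big\|\sum_l\pi_lw_l\Big\|_{M^{-1}}^2\le\gamma.$$
So the compact balls $\{b:\|b-\beta\|_M^2\le\|w\|^2_{M^{-1}}+\gamma\}$, indexed by the class, have the finite intersection property. Their intersection is nonempty, and we put its point of least norm in $\mathcal C_J$. □

These centers are defined through projections of Borel sets and a unique minimization, so they are universally measurable functions of $(\xi_i)_{i\notin J}$.

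### A.3 Proof of Theorem 2

Replacing $(\xi,\beta,g)$ by $(\xi/R,\ R\beta/s,\ g/s)$, and rescaling $\mathcal D$ accordingly, reduces the theorem to $R=s=1$. It suffices to prove it with error $45\sqrt\delta$ for all sufficiently small $\delta$. Put
$$T=\delta^{-4},\qquad\nu=\frac{\delta^3}{4T^2}.$$
Below, $\theta$ is sufficiently small in terms of $\delta$, and $\Gamma=\exp(2\theta^{-9})$. The constant $c\le\theta^9/\Gamma$ is then sufficiently small in terms of $\theta$. In particular, $N\ge1/c$ is large.

**Step 1: choosing the block size.** Let $P$ be the orthogonal projection onto $H^\perp$, and let $k_0(t)$ count the eigenvalues of $P\Sigma P$ that exceed $t$. By Assumption 1,
$$\int_0^\infty k_0(t)\,dt=\operatorname{tr}(P\Sigma P)\le2=\theta^9\log\Gamma.$$
Hence some $\tau\in[1/N,\Gamma/N]$ has $\tau k_0(\tau)\le\theta^9$. Fix this $\tau$, and define $M$ and $k$ as above. We have $\tau\dim H\le\Gamma c\le\theta^9$. Interlacing gives $k\le k_0(\tau)+\dim H$, so $\tau k\le2\theta^9$.

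Let $m=\lfloor\theta^6/\tau\rfloor$. Then
$$\frac{\theta^6}2\le m\tau\le\theta^6,\qquad\frac{\theta^6N}{2\Gamma}\le m\le\theta^6N,\qquad k\le4\theta^3m.$$
Apply Lemma 4 with $\gamma=\theta m$. For every $J$,
$$\log|\mathcal C_J|\le O_\theta(\sqrt N\log N)+4\theta^3m\log(1+9\theta^{-7/2})\le\theta m.\tag{9}$$

The vector $y=M^{-1/2}\xi$ satisfies $\mathbb E[yy^\top]\preceq\tau\,\mathrm{Id}$. Its distance to the subspace $M^{-1/2}H$ is at most $\operatorname{dist}(\xi,H)$, because $M\succeq\mathrm{Id}$. Its projection onto that subspace has mean square at most $\tau\dim H$. Thus $\mathbb E(\|y\|^2-1)_+\le2\theta^9$, and by Markov's inequality $y$ meets the conditions of Lemma 3.

Finally, Chebyshev's inequality and $\Sigma\preceq\tau M$ show that every fixed $x$ with $\|x\|_M^2\le12T^2m$ satisfies
$$\mathbb P(|x^\top\xi|>\delta)\le12T^2\theta^6/\delta^2\le\theta.\tag{10}$$

**Step 2: three events.** Split the indices into $\lfloor N/m\rfloor$ blocks of size $m$ and a remainder of fewer than $m$ indices. For each block $I$, consider the following events.

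- **(E1)** Some $J_0\subseteq I$ has $|I\setminus J_0|\le5\theta m$ and $\sum_{i\in J_0}\xi_i\xi_i^\top\preceq(1+5\theta)M$.
- **(E2)** For all $J\subseteq I$ with $|I\setminus J|\le2\delta^3m$ and all $b\in\mathcal C_J$, the empirical distribution function of $(b^\top\xi_i)_{i\in J}$ is uniformly within $\delta$ of $F^*_b$.
- **(E3)** For all $K\subseteq J\subseteq I$, $b\in\mathcal C_J$ and $b'\in\mathcal C_K$ with $\|b-b'\|_M^2\le12T^2m$, at most $\nu m$ indices $i\in K$ have $|(b-b')^\top\xi_i|>\delta$.

By Lemma 3, (E1) fails with probability at most $e^{-\theta^2m/2}$.

For (E2), the set $\mathcal C_J$ is independent of $(\xi_i)_{i\in J}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) bounds the conditional failure probability for one pair $(J,b)$ by $2e^{-2\delta^2|J|}\le2e^{-\delta^2m}$. By (9), (E2) fails with probability at most
$$\Big(\frac e{2\delta^3}\Big)^{2\delta^3m}e^{\theta m}\cdot2e^{-\delta^2m}\le2e^{-\delta^2m/2}.$$

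For (E3), both $\mathcal C_J$ and $\mathcal C_K$ are determined by the observations outside $K$. Condition on these observations. By (10), one pair $(b,b')$ fails with probability at most $2^m\theta^{\nu m}$. There are $3^m$ pairs $(K,J)$, so (E3) fails with probability at most
$$3^me^{2\theta m}2^m\theta^{\nu m}\le e^{-m}.$$

There are at most $2\Gamma/\theta^6$ blocks, and $m$ is at least a fixed multiple of $N$. So all these events hold together with probability at least $1-e^{-cN}$. The rest of the proof is deterministic.

**Step 3: the displacement of observation $i$ is essentially at most $|g_i|$.** Fix a normalized stationary pair $(\beta,g)$. Call a block *light* if $\sum_{i\in I}|g_i|\le m/\delta$. Since $\sum_i|g_i|\le N$, at most $2\delta N$ indices lie outside the light blocks.

Fix a light block $I$ and let $J=\{i\in J_0:|g_i|\le T\}$. Then $|I\setminus J|\le5\theta m+\delta^3m\le2\delta^3m$.

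For any $K\subseteq J$, (E1) implies $\|\sum_{i\in K}g_i\xi_i\|_{M^{-1}}^2\le(1+5\theta)\sum_{i\in K}g_i^2$. Lemma 4 therefore gives $b_K\in\mathcal C_K$ with
$$\|b_K-\beta\|_M^2\le(1+5\theta)\sum_{i\in K}g_i^2+\theta m\le3T^2m.\tag{11}$$
A second use of (E1) gives
$$\sum_{i\in K}\big((b_K-\beta)^\top\xi_i\big)^2\le(1+5\theta)\|b_K-\beta\|_M^2\le\sum_{i\in K}g_i^2+17\theta T^2m\le\sum_{i\in K}g_i^2+\frac{\delta^3m}2.\tag{12}$$

Put $b=b_J$ and $d_i=(b-\beta)^\top\xi_i$, and now take
$$K=\{i\in J:|d_i|>|g_i|+2\delta\}.$$
By (11), $\|b-b_K\|_M^2\le12T^2m$. By (E3), all but at most $\nu m$ indices of $K$ satisfy $|(b_K-\beta)^\top\xi_i|\ge|g_i|+\delta$. The left side of (12) is thus at least
$$\sum_{i\in K}(g_i^2+\delta^2)-\nu m(T^2+1)\ge\sum_{i\in K}g_i^2+\delta^2|K|-\frac{\delta^3m}2.$$
Comparing with (12) shows that $|K|\le\delta m$.

**Step 4: comparing distribution functions.** For $i\in J$, let $v_i$ be the projection of $d_i$ onto $[-|g_i|,|g_i|]$. Do this in every light block, and set $v_i=0$ for all other indices. For $i\in J\setminus K$ we have $|z_i+v_i-b^\top\xi_i|\le2\delta$.

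By (10) and (11), a fresh observation satisfies $|(b-\beta)^\top\xi|>\delta$ with probability at most $\theta$. Together with (E2), this gives, for every $t$,
$$\frac1m\#\{i\in I:z_i+v_i\le t\}\le2\delta^3+\delta+\big(F_b^*(t+2\delta)+\delta\big)\le F^*_\beta(t+3\delta)+3\delta.$$
The same argument applies to upper tails. Averaging over the light blocks, we obtain
$$F^*_\beta(t-3\delta)-5\delta\le G_{z+v}(t)\le F^*_\beta(t+3\delta)+5\delta\qquad\forall t.\tag{13}$$

**Step 5: passing to $W_1$.** Let $a=\delta^{-1/2}$. By (13) and Chebyshev's inequality, at most $14\delta N$ indices have $|z_i+v_i|>a$. Reset $v_i=0$ for these indices. Then (13) holds with $19\delta$ in place of $5\delta$, so
$$\int_{-a}^a|G_{z+v}-F^*_\beta|\,dt\le38\delta a+\int_{\mathbb R}\big(F^*_\beta(t+3\delta)-F^*_\beta(t-3\delta)\big)dt=38\sqrt\delta+6\delta.$$
Each $z_i+v_i$ now either lies in $[-a,a]$ or equals $z_i$. Since $s_2(\beta)\le1$, the integral over $|t|>a$ is at most
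$$\mathbb E(|\beta^\top\xi|-a)_++\frac1N\sum_i(|z_i|-a)_+\le\frac1{2a}.$$
Hence $W_1(G_{z+v},F^*_\beta)\le45\sqrt\delta$, and $|v_i|\le|g_i|$ for every $i$. □

## B Proofs of Section 4

### B.1 Proof of Theorem 4

(i) We have $\Psi_{\rho,2}(G,r)=\sup_{\|V\|_{L^2}\le1}\rho(G^{-1}(U)+rV)$. So $\Psi_{\rho,2}$ is Lipschitz in $(G,r)$ on bounded sets, and in particular it is continuous.

Fix $\Lambda>0$ and $\delta_1\in(0,1)$. Let $\ell$ be the Lipschitz constant of $\rho$ on the $L^2$-ball of radius $5\Lambda$. Every instance satisfies Assumption 1 for every $c$. Apply Theorem 1 with $p=2$, $\varepsilon=CR/\sqrt N$, $s=\Lambda$ and accuracy $\delta_1$.

Write $\beta=\widehat\beta_N$, and note that $\varepsilon^\dagger\|\beta\|\le r(\beta)$. If $s_4(\beta)\le\Lambda$ and $r(\beta)\le\Lambda$, then Theorem 1 and Lemma 2 give
$$J_{oos}\le\Psi_{\rho,2}\big(\widehat F_{N,\beta},\,r(\beta)+3\delta_1^{1/3}\Lambda\big)\le\widehat J_N+3\ell\delta_1^{1/3}\Lambda.$$
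The exceptional probability is at most $e^{-cN}$, uniformly over instances. Since $\delta_1$ is arbitrary, the model is valid.

(ii) Suppose that $\Psi(G,r)<\Psi_{\rho,2}(G,r)$. Then some $G'$ has $W_2(G,G')\le r$ and $\rho(G')>\Psi(G,r)$. By continuity, after increasing $r$ slightly and approximating both distributions, we may assume that $G$ and $G'$ have finite support and that $W_2(G,G')<r$.

Let $(Z,Z')$ be an optimal coupling of $G$ and $G'$. Choose $b>0$ with $b^2+\mathbb E(Z-Z')^2<r^2$. We append uninformative coordinates that can memorize the sample, as in the junk-feature model of Zhou et al. (2020). Let $\iota$ be uniform on $\{1,\dots,N^3\}$ and independent of $(Z,Z')$. Define
$$Y=1,\qquad X=\big(Z'/b,\ \sqrt N\,e_\iota\big),\qquad R^2=N+\|Z'\|^2_{L^\infty}/b^2,$$
$$\mathcal D=\{(b,x):x\in\mathbb R^{N^3},\ b^2+\|x\|^2\le r^2\}.$$

For $\beta=(b,x)\in\mathcal D$, the outcome is $Z'+\sqrt Nx_\iota$, and $\mathbb E(\sqrt Nx_\iota)^4\le r^4/N$. Therefore
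$$\rho(F^*_\beta)\to\rho(G')\qquad\text{uniformly on }\mathcal D.\tag{14}$$

Generate the sample from independent copies $(Z_i,Z_i',\iota_i)$. With probability at least $1-1/N$, the $\iota_i$ are distinct. On this event every $\beta\in\mathcal D$ satisfies
$$s_4(\beta)\le\|Z'\|_{L^\infty}+r,\qquad b\le\|\beta\|\le r.$$
Since $R/\sqrt N\to1$, both (6) and the bounds in Definition 2 hold with fixed constants.

Now set $x_{\iota_i}=(Z_i-Z_i')/\sqrt N$ for each $i$, and set the other coordinates to zero. By the law of large numbers, $b^2+\|x\|^2<r^2$ with probability tending to one. Adjust one unobserved coordinate so that $\beta=(b,x)$ has norm exactly $r$. The in-sample outcomes of this feasible decision are $Z_1,\dots,Z_N$. Hence
$$\widehat J_N^\Psi\le\Psi\Big(\frac1N\sum_i\delta_{Z_i},\ \frac{Rr}{\sqrt N}\Big)\longrightarrow\Psi(G,r)\quad\text{in probability.}$$
By (14), the risk of the model's decision exceeds $\widehat J_N^\Psi$ by more than $(\rho(G')-\Psi(G,r))/2$ with probability tending to one. So $\Psi$ is not valid. □

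### B.2 Proof of Corollary 1

(i) Sufficiency is Theorem 4(i). Suppose that the model is valid for some $C<1$. Iterating Theorem 4(ii) gives
$$\Psi_{\rho,2}(G,r)\le\Psi_{\rho,2}(G,C^jr)\to\rho(G)\qquad\text{as }j\to\infty,$$
for all $G$ and $r$. Then $\rho(G')\le\rho(G)$ for all $G$ and $G'$, so $\rho$ is constant.

(ii) As in Wu et al. (2022, equation (57)),
$$\Psi_{\rho,p}(G,r)=\mathrm{CVaR}_\alpha(G)+(1-\alpha)^{-1/p}r.$$
The upper bound follows from subadditivity and Hölder's inequality. It is attained by shifting the upper tail of mass $1-\alpha$. So the type-$p$ model with constant $C$ equals the type-2 model with constant $C(1-\alpha)^{1/2-1/p}$, and part (i) applies.

(iii) By Theorem 4(ii), validity implies $\rho(Z+V)-\rho(Z)\le h(r)$ whenever $\|V\|_{L^2}\le r$. Let $S$ be a subgradient of $\rho$ at $Z$. Taking $V$ of norm $r$ parallel to $S$, or $V=0$ if $S=0$, gives $r\|S\|_{L^2}\le h(r)$. The Lipschitz constant of a continuous convex functional is the supremum of the norms of its subgradients, which proves the claim. □
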